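# The Complex Eigenvalues of Multicritical Complex Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** We find the microscopic statistics of the complex eigenvalues of multicritical chiral unitary ensembles at the inner edge of their ring-shaped support. The results hold throughout the double-scaling window, for square matrices and one-cut polynomial potentials with no singular point other than the origin. At the first multicritical point the limit is a new universal point process. It is determinantal once the microscopic Dirac spectrum is given, and it determines that spectrum almost surely. The smallest modulus follows a Painlevé II law in place of the Gumbel law. At all higher multicritical points the edge is that of the Ginibre ensemble.

## 1 Introduction

In chiral random matrix theory the Dirac operator is a block matrix with off-diagonal blocks $W$ and $W^\dagger$, so that its eigenvalues are plus and minus the singular values of a complex matrix $W$. Akemann, Damgaard, Magnea and Nishigaki [1] tuned the potential until the density of these singular values vanishes at the origin with a power $2m$. For $m=1$ they found microscopic correlators governed by the Painlevé II equation, whose universality was later proved in refs. [2, 3].

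A square matrix $W$ also has eigenvalues of its own. They are the shifts $z$ for which the Dirac matrix built from $W-z$ has a zero mode, and such shifts are commonly used to model temperature [4]. We ask whether these eigenvalues retain any memory of multicriticality.

At first sight they should not. By the single ring theorem [5, 6] they fill a disk or an annulus. Feinberg, Scalettar and Zee [5] observed that the hole is already of finite size at the moment the disk turns into an annulus, and that moment is the $m=1$ point of ref. [1]. The complex eigenvalues thus stay a macroscopic distance away from the origin, where the multicritical behavior takes place.

For general ensembles invariant under left and right unitary multiplication, the known results include the convergence of the support [7], a local law in the bulk [8], and exact formulas at finite $N$ [9, 10]. The standard edge behavior is described by the error-function kernel of the Ginibre ensemble, which is universal for independent entries [11], and by a Gumbel law for the extreme modulus [12]. We know of no earlier microscopic result at the disk–annulus transition.

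We shall show that the answer depends on $m$. For $m\ge2$ the inner edge is the Ginibre edge. For $m=1$ it broadens to a layer of width $N^{-1/3}$, in which the density of eigenvalues does not self-average. Given the singular values, the limiting kernel is essentially the Laplace transform of the fermion determinant with respect to the squared mass. The entire microscopic Dirac spectrum can be recovered from the limiting configuration. As an example, for the weight $\exp[-8N\,\mathrm{Tr}((W^\dagger W)^2-W^\dagger W)]$ the eigenvalues $z_i$ of $W$ obey

$$\lim_{N\to\infty}\mathbb P\Big(\tfrac12-\min_i|z_i|\le \frac{x\log N}{12N^{1/3}}\Big)=\frac{F_2(-1/x)}{F_2(0)},\qquad x>0, \tag{1.1}$$

where $F_2$ is the Tracy–Widom distribution [13].

Several ingredients have a history. Our starting identity is Kostlan's argument [14] applied to the eigenvalue density of Kieburg and Kösters [10]. The densities that appear in our kernels are Schoenberg's Pólya frequency functions, which Olshanski and Vershik identified as the limit laws of diagonal entries of invariant hermitian matrices [15]. Kernels of a similar shape, with a polynomial in place of our entire function, were found by Fyodorov, Khoruzhenko and Sommers for finite-rank deformations of hermitian and unitary matrices [16].

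In section 2 we prove an edge theorem for matrices with prescribed singular values. In section 3 we apply it to the multicritical ensembles, and section 4 contains our conclusions. Two lemmas are proved in the appendices. Throughout, $C$ and $c$ are positive constants independent of $N$, and $O_P$, $o_P$ denote orders in probability.

## 2 Ensembles with Prescribed Singular Values

Consider
$$X=U_1B^{1/2}U_2,\qquad B=\mathrm{diag}(b_1,\dots,b_N),\qquad b_1\ge\dots\ge b_N>0,$$
with independent Haar unitary matrices $U_1,U_2$. The $b_i$ are deterministic and depend on $N$, and $\bar b$ is their mean.

### 2.1 The edge kernels

Let $\epsilon=\epsilon_N\to0$ with $\liminf N\epsilon^2>0$. We assume that the following finite limits exist, the second for each fixed $i$:
$$\frac{\bar b-1}{\epsilon}\to\omega,\qquad \frac{b_i}{N\epsilon}\to\beta_i,\qquad \sum_{i=1}^N\frac{(b_i-\bar b)^2}{(N\epsilon)^2}\to\gamma+\sum_i\beta_i^2 . \tag{2.1}$$
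Fatou's lemma gives $\gamma\ge0$. We also assume that
$$\gamma>0\quad\text{or}\quad\sum_i\beta_i=\infty. \tag{2.2}$$

Let $\mathcal N$ be a standard normal variable and $e_1,e_2,\dots$ standard exponential variables, all independent. Put $T=\omega+\sqrt\gamma\,\mathcal N+\sum_i\beta_i(e_i-1)$. For $u\ge0$ we have $\mathbb E\,e^{-uT}=1/\mathcal D(u)$, with the entire function
$$\mathcal D(u)=e^{\omega u-\gamma u^2/2}\prod_i(1+\beta_iu)e^{-\beta_iu}. \tag{2.3}$$

By eq. (2.2) the characteristic function of $T$ is integrable, so $T$ has a continuous density $f$. Eq. (2.2) also gives $u^{-1}\log\mathcal D(u)\to-\infty$ as $u\to\infty$. Hence $T$ is unbounded below, and the kernel
$$K(\zeta,\zeta')=\frac1\pi\sqrt{f(2\,\mathrm{Re}\,\zeta)\,f(2\,\mathrm{Re}\,\zeta')}\int_0^\infty du\;\mathcal D(u)\,e^{-u(\zeta+\bar\zeta')} \tag{2.4}$$
is defined on the whole plane.

**Theorem 1:** *Assume eqs. (2.1) and (2.2), and write the eigenvalues of $X$ as $e^{\epsilon\zeta_i}$ with $|\mathrm{Im}\,\zeta_i|\le\pi/\epsilon$.*

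*(a) For every $k$, the $k$-point correlation measure of the $\zeta_i$ converges vaguely to $\det[K(\zeta_a,\zeta_c)]_{a,c=1}^k\prod_a d^2\zeta_a$. The $\zeta_i$ converge in law to the determinantal process with kernel $K$.*

*(b) The ratio $2\max_i\mathrm{Re}\,\zeta_i/\log(1/\epsilon)$ tends to $\beta_1$ in probability.*

The proof occupies the rest of this section.

### 2.2 An exchange symmetry

Let $p_j$ be the squared distance of the $j$th column of $X$ from the span of the preceding columns. We call the $p_j$ *pivots* and write $p_j=e^{\epsilon T_j}$. Appendix A establishes three exact facts.

First, the unordered collection $\{2\,\mathrm{Re}\,\zeta_i\}$ has the same law as $\{T_j\}$.

Second, for every permutation $\pi$,
$$\mathbb E\,\phi(T_{\pi(1)},\dots,T_{\pi(N)})=\mathbb E\Big[\phi(T_1,\dots,T_N)\,e^{\epsilon\sum_j(j-\pi(j))T_j}\Big]. \tag{2.5}$$
In particular, exchanging $T_i$ and $T_j$ costs the weight $e^{\epsilon(j-i)(T_j-T_i)}$.

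Third, for $\phi\in C_c(\mathbb C^k)$ and large $N$,
$$\mathbb E\sum_{i_1,\dots,i_k}\phi(\zeta_{i_1},\dots,\zeta_{i_k})=\epsilon^k\sum_{j_1,\dots,j_k}\mathbb E\int_{\mathbb R^k}\frac{d^k\vartheta}{(2\pi)^k}\,\phi(\zeta)\,\Theta(\epsilon j;\zeta)\Big|_{\zeta_a=T_{j_a}/2+i\vartheta_a}. \tag{2.6}$$
Both sums run over distinct indices, and
$$\Theta(u;\zeta)=\frac{|\det[e^{-u_c\zeta_a}]|^2}{\mathrm{per}[e^{-2u_c\mathrm{Re}\,\zeta_a}]},$$
where per is the permanent. The function $\Theta$ is continuous and symmetric in the $u_c$. By the Cauchy–Schwarz inequality it lies between $0$ and $k!$.

We shall compute only the first few pivots directly. The symmetry (2.5) will then determine all the others that matter.

### 2.3 The first pivots

Construct the columns of $U_2$ by Gram–Schmidt orthonormalization of independent standard complex Gaussian vectors $v_1,\dots,v_N$. Put
$$A_{ij}=v_i^\dagger Bv_j/N,\qquad A'_{ij}=v_i^\dagger v_j/N .$$
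Let $\Pi_j(A)$ be the ratio of the leading principal minors of $A$ of orders $j$ and $j-1$. Then
$$p_j=\Pi_j(A)/\Pi_j(A'). \tag{2.7}$$
By eq. (2.1) and $1/N=O(\epsilon^2)$,
$$\mathbb E|A_{ij}-\bar b\,\delta_{ij}|^2=\sigma^2:=N^{-2}\sum_l b_l^2=O(\epsilon^2),\qquad \mathbb E|A'_{ij}-\delta_{ij}|^2=O(\epsilon^2). \tag{2.8}$$

For fixed $j$ it follows that $p_j=q_j+O_P(\epsilon^2)$. Here the $q_j=A_{jj}/A'_{jj}$ are independent copies of $p_1=\sum b_le_l/\sum e_l$. With $c_l=(b_l-\bar b)/(N\epsilon)$ we have
$$\frac{p_1-1}{\epsilon}=\frac{\bar b-1}{\epsilon}+\frac{N}{\sum e_l}\sum_l c_l(e_l-1).$$
The $c_l$ decrease in $l$, converge to $\beta_l$, and are bounded below by $-\bar b/(N\epsilon)\to0$. Beyond a large fixed index they are therefore uniformly small, and these terms supply the Gaussian part of $T$ by Lyapunov's theorem. Consequently, for fixed $M$,
$$(T_1,\dots,T_M)\ \text{converges in law to $M$ independent copies of }T. \tag{2.9}$$

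We also need
$$\limsup_N\mathbb E\,e^{\theta T_1}<\infty\qquad\text{for all real }\theta\text{ with }\theta\beta_1<1. \tag{2.10}$$
Let $\theta\ne0$, $s=\theta/\epsilon$ and $Y=\sum b_le_l/N$. Since $p_1$ is independent of $\sum e_l$, Jensen's inequality gives $\mathbb E\,p_1^s\le\mathbb E\,Y^s$ as soon as $|s|\ge1$.

For $\theta>0$,
$$\mathbb E\,Y^s\le\mathbb E\,e^{s(Y-1)}=e^{s(\bar b-1)}\prod_l\frac{e^{-sb_l/N}}{1-sb_l/N}.$$
This is bounded, because $sb_1/N\to\theta\beta_1<1$ and $s^2\sigma^2=O(1)$.

For $\theta<0$ put $n=\bar b^2/\sigma^2\ge c\epsilon^{-2}$. Apply Jensen's inequality to the convex function $a\mapsto a^{-1}\log(1+ta)$ at the points $b_l/N$, with weights proportional to $b_l$. This gives $\mathbb E\,e^{-tY}\le(1+t\bar b/n)^{-n}$ for $t>0$. Integrating against $t^{|s|-1}/\Gamma(|s|)$, we obtain
$$\mathbb E\,Y^{s}\le(n/\bar b)^{|s|}\,\Gamma(n-|s|)/\Gamma(n).$$
This is bounded, because $s^2/n$ and $s(\bar b-1)$ are. Eq. (2.10) follows.

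### 2.4 The pivots of the boundary layer

**Lemma 1:** *If $j_1,\dots,j_k$ are distinct and $\epsilon j_a\to u_a\in(0,\infty)$, then $T_{j_1},\dots,T_{j_k}$ converge in law to independent variables with densities $\mathcal D(u_a)e^{-u_at}f(t)$.*

**Proof:** We first show tightness. Exchanging the indices $1$ and $j$ gives $\mathbb P(T_j>R\ge T_1)\le\mathbb P(T_1>R\ge T_j)$, and hence
$$\mathbb P(T_j>R)\le\mathbb P(T_1>R)\qquad\text{for all }j,R. \tag{2.11}$$
With $u=\epsilon(j-1)$, the same exchange gives
$$\mathbb E[e^{-T_j};\,T_1\le R]=\mathbb E[e^{-T_1+u(T_j-T_1)};\,T_j\le R]\le e^{uR}\,\mathbb E\,e^{-(1+u)T_1}.$$
By eqs. (2.9) and (2.10), both tails of each $T_{j_a}$ are tight.

Take a subsequence along which $(T_1,T_2,\dots;T_{j_1},\dots,T_{j_k})$ converges in law, in the product topology, to $(S_1,S_2,\dots;Z)$. The $S_i$ are independent with density $f$.

For a permutation of finitely many fixed indices, the weight in eq. (2.5) tends to $1$ uniformly on compact sets. The limit law is thus invariant under finite permutations of the $S_i$ that leave $Z$ alone. In $\mathbb E[\phi(S_1,\dots,S_k)\psi(Z)]$ we may therefore replace $\phi$ by its average over many disjoint blocks of length $k$. By the law of large numbers, $Z$ is independent of $S=(S_1,\dots,S_k)$.

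Now exchange $a$ with $j_a$ for all $a\le k$. For $\phi,\psi\in C_c(\mathbb R^k)$, eq. (2.5) and this independence give in the limit
$$\mathbb E\,\phi(Z)\;\mathbb E\,\psi(S)=\mathbb E[\phi(S)e^{-u\cdot S}]\;\mathbb E[\psi(Z)e^{u\cdot Z}].$$
Fix $\psi$ with $\mathbb E\,\psi(S)\neq0$. Then the law of $Z$ is a constant multiple of $\prod_ae^{-u_at_a}f(t_a)\,dt_a$. Normalization fixes the constant to be $\prod_a\mathcal D(u_a)$. ∎

Pivots of much higher index do not reach the edge.

**Lemma 2:** *For each real $t$ there are $C,c$ such that $\mathbb P(T_j>t)\le Ce^{-c\sqrt{\epsilon j}}$ for all large $N$ and all $j\le N$.*

**Proof:** We may assume that $u=\epsilon j\ge1$. Put $M=\lceil\sqrt u\,\rceil$, so that $M\le j/2$ for large $N$. For $i\le M$, exchanging $i$ and $j$ gives
$$\mathbb P(T_j>t,\ T_i\le t-1)\le e^{-\epsilon(j-i)}\le e^{-u/2}.$$

It remains to bound the probability that $T_i>t-1$ for all $i\le M$. We have $\Pi_i(A)\le A_{ii}$ and $\Pi_i(A')=(1-d_i)A'_{ii}$, where $d_1=0$ and $d_i$ has the law $\mathrm{Beta}(i-1,N-i+1)$ for $i>1$. Hence $p_i\le q_i/(1-d_i)$. So either all $q_i$ with $i\le M$ exceed $e^{\epsilon(t-2)}$, or some $d_i$ exceeds $1-e^{-\epsilon}$.

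The first event has probability at most $e^{-cM}$, since the $q_i$ are independent and $T$ is unbounded below. For the second,
$$\mathbb P(d_i>1-e^{-\epsilon})=\mathbb P\big(\mathrm{Bin}(N-1,1-e^{-\epsilon})\le i-2\big)\le e^{-cN\epsilon}\le e^{-cu},$$
by Chernoff's bound and $i\le2\sqrt{N\epsilon}$. Summing these estimates over $i\le M$ proves the lemma. ∎

### 2.5 The correlators

Write $\epsilon^k\sum_j$ in eq. (2.6) as an integral over $u\in(0,\infty)^k$, with $j_a=\lceil u_a/\epsilon\rceil$. By Lemma 1 the integrand converges whenever the $u_a$ are distinct. By Lemma 2 it is bounded by $C\exp(-c\sqrt{\max_a u_a})$. With $t_a=2\,\mathrm{Re}\,\zeta_a$, the limit is therefore
$$\int\prod_a\frac{d^2\zeta_a}{\pi}\,f(t_a)\;\phi(\zeta)\int d^ku\;\Theta(u;\zeta)\prod_a\mathcal D(u_a)e^{-u_at_a}.$$

Symmetrizing in $u$ replaces $\prod_ae^{-u_at_a}$ by $\mathrm{per}[e^{-u_ct_a}]/k!$, which cancels the denominator of $\Theta$. The inner integral becomes
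$$\frac1{k!}\int d^ku\,\big|\det[e^{-u_c\zeta_a}]\big|^2\prod_a\mathcal D(u_a)=\det\Big[\int_0^\infty du\,\mathcal D(u)e^{-u(\zeta_a+\bar\zeta_c)}\Big]$$
by Andréief's identity. This proves the convergence of the correlation measures. By Hadamard's inequality the limiting correlators are at most $C^k$ on compact sets, so the method of moments gives convergence in law. Part (a) of Theorem 1 is proved.

### 2.6 The extreme eigenvalue

Put $L=\log(1/\epsilon)$. We must show that $\max_jT_j/L\to\beta_1$ in probability.

For the upper bound let $\beta'>\beta_1$, and choose $\theta$ with $\theta\beta_1<1<\theta\beta'$. Eqs. (2.10) and (2.11) give
$$\sum_{j\le L^3/\epsilon}\mathbb P(T_j>\beta'L)\le CL^3\epsilon^{\theta\beta'-1}\to0 .$$
Lemma 2 gives $\sum_{j>L^3/\epsilon}\mathbb P(T_j>0)\le C\epsilon^{-1}e^{-cL^{3/2}}\to0$.

For the lower bound fix $\delta\in(0,1)$ and let $n=\lfloor\epsilon^{\delta-1}\rfloor$. Since $n^2\sigma^2\to0$, eq. (2.8) shows that the leading $n\times n$ block of $A$ exceeds $1/2$ as a quadratic form, with probability tending to one. On that event the Schur complement formula gives, for all $j\le n$,
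$$p_j\ge\Big(A_{jj}-2\sum_{i<j}|A_{ij}|^2\Big)\Big/A'_{jj}.$$

Choose the $j\le n$ for which the first component of $v_j$ has the largest modulus. Its squared modulus is $\log n+O_P(1)$. The remaining components of all the vectors are independent of this choice. Conditioning on the first components and taking second moments, we find
$$A_{jj}=1+\frac{b_1}{N}\log n+O_P(\epsilon),\qquad A'_{jj}=1+O_P(\epsilon),\qquad \sum_{i<j}|A_{ij}|^2=O_P(n\epsilon^2\log^2n)=o_P(\epsilon).$$
Hence $T_j\ge((1-\delta)\beta_1-o_P(1))L$. Since $\delta$ is arbitrary, Theorem 1 is proved. ∎

## 3 Multicritical Complex Matrices

We now turn to the chiral unitary ensemble of ref. [1] at topological charge zero,
$$\mathcal Z=\int dW\,{\det}^{\alpha}(W^\dagger W)\,\exp\Big[-\frac Ng\,\mathrm{Tr}\,V(W^\dagger W)\Big]. \tag{3.1}$$
Here $W$ is a complex $N\times N$ matrix, $V$ is a real polynomial with positive leading coefficient, and the number of flavors $\alpha\ge0$ may be any real number. The eigenvalues $\lambda_1<\dots<\lambda_N$ of $W^\dagger W$ are the squared Dirac eigenvalues. Their density is proportional to $\prod_{i<j}(\lambda_i-\lambda_j)^2\prod_iw(\lambda_i)$, with $w(\lambda)=\lambda^\alpha e^{-NV(\lambda)/g}$.

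### 3.1 Multicritical potentials

We call $V$ *multicritical of order* $m\ge1$ if its equilibrium measure on $[0,\infty)$ at $g=1$ is
$$d\mu=\lambda^{m-1/2}(1-\lambda)^{1/2}h(\lambda)\,d\lambda\quad\text{on }[0,1], \tag{3.2}$$
where the polynomial $h$ is positive on $[0,1]$, and if the variational inequality is strict for $\lambda>1$. The minimal potentials of ref. [1] are those with constant $h$. The saddle point equation reads
$$V'(z)-2\int\frac{d\mu(\lambda)}{z-\lambda}=2\pi h(z)z^{m-1}\sqrt{z(z-1)}, \tag{3.3}$$
with the root behaving like $z$ at infinity. We work in the double-scaling limit
$$N^{2m/(2m+1)}(g-1)\to y\in\mathbb R, \tag{3.4}$$
in which the microscopic scale of the $\lambda_i$ is $\ell=N^{-2/(2m+1)}$.

Put $s_k=\int\lambda^{-k}d\mu$ and $r=s_1^{-1/2}$. This $r$ is the inner radius of the ring. We write the eigenvalues of $W$ as
$$z_i=r\,e^{-\epsilon\zeta_i},\qquad|\mathrm{Im}\,\zeta_i|\le\pi/\epsilon, \tag{3.5}$$
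so that $\mathrm{Re}\,\zeta>0$ points into the hole. Given the $\lambda_i$, the matrix $X=rW^{-1}$ is of the kind studied in section 2, with $b_i=r^2/\lambda_i$. The cases $m=1$ and $m\ge2$ will differ because $s_2$ is finite only for $m\ge2$.

To verify eq. (2.1) we need control of the fermion determinant. Let $\mu_0$ be the arcsine law on $[0,1]$, and put
$$\tau=N-N/g=O(\ell^{-1/2}),\qquad\mu_N=(N/g)\,\mu+\tau\mu_0 .$$
The signed measure $\mu_N$ has total mass $N$. Define
$$\mathcal L(\eta)=\log\det(W^\dagger W+\eta)-\int\log(\lambda+\eta)\,d\mu_N(\lambda).$$
In Appendix B we prove that, for large $N$,
$$\mathbb P(\lambda_1\le\delta\ell)\le C\delta^{\alpha+1}\qquad(0<\delta\le\tfrac12), \tag{3.6}$$
$$\mathbb E\,e^{\mathcal L(\eta)-\mathcal L(\eta')}\le CR^{C}\qquad\big(R\ge2,\ \ \eta,\eta'\in[\ell/R,R\ell]\cap(0,1]\big). \tag{3.7}$$

### 3.2 The case $m=1$ and Painlevé II

Put
$$\kappa=\pi h(0),\qquad\xi^{(N)}_i=(\kappa N)^{2/3}\lambda_i,\qquad\epsilon=r^2\kappa^{2/3}N^{-1/3}.$$

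We use the following theorem of Claeys and Kuijlaars [3]. For $m=1$ and under the above assumptions, the correlation kernel of the $\xi_i^{(N)}$ converges uniformly on compact subsets of $(0,\infty)^2$. The limit is built from the Lax pair of the Painlevé II equation. It depends only on $\alpha$ and on $c_Vy$, where $c_V$ is a constant determined by $V$.

We call the limiting determinantal process $\xi$ the *Painlevé II process*. It is the square of the microscopic Dirac spectrum of ref. [1].

**Theorem 2:** *Let $V$ be multicritical of order $1$, let $\alpha\ge0$, and assume eq. (3.4).*

*(a) Almost surely, the Painlevé II process $\xi_1<\xi_2<\dots$ satisfies $\sum\xi_i^{-2}<\infty$ and $\sum\xi_i^{-1}=\infty$. There is an almost surely unique function $\omega$ of $\xi$ such that*
$$\mathcal D(u)=e^{\omega u}\prod_i\Big(1+\frac u{\xi_i}\Big)e^{-u/\xi_i}\quad\text{obeys}\quad\log\mathcal D(u)=-\tfrac23u^{3/2}+o_P(u)\ \text{ as }u\to\infty. \tag{3.8}$$

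*(b) The point processes $\{\xi_i^{(N)}\}$ and $\{\zeta_i\}$ converge jointly in law. Given $\xi$, the limit of $\{\zeta_i\}$ is determinantal with the kernel (2.4), where $\mathcal D$ is the function (3.8) and $\int e^{-ut}f(t)\,dt=1/\mathcal D(u)$.*

*(c) The smallest modulus satisfies*
$$r-\min_i|z_i|=\frac{r^3\log N}{6N\lambda_1}\,(1+o_P(1)). \tag{3.9}$$
*In particular, $6N^{1/3}(r-\min_i|z_i|)/(r^3\kappa^{2/3}\log N)$ converges in law to $1/\xi_1$.*

These limits are universal, since the potential enters their laws only through $c_Vy$.

**Proof:** Our choice of $\epsilon$ gives
$$\frac{b_i}{N\epsilon}=\frac1{\xi_i^{(N)}},\qquad\omega_N:=\frac{\bar b-1}{\epsilon}=\sum_i\frac1{\xi_i^{(N)}}-\frac1\epsilon .$$
With $\eta=u(\kappa N)^{-2/3}$, consider the renormalized fermion determinant
$$\mathcal D_N(u)=e^{-Ns_1\eta}\,\frac{\det(W^\dagger W+\eta)}{\det W^\dagger W}=e^{\omega_Nu}\prod_i\Big(1+\frac u{\xi^{(N)}_i}\Big)e^{-u/\xi^{(N)}_i}.$$

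By eq. (3.3),
$$\int\log(1+\eta/\lambda)\,d\mu=s_1\eta-\tfrac23\kappa\eta^{3/2}+O(\eta^2).$$
The same integral against $\mu_0$ is $O(\sqrt\eta)$. Apply Markov's inequality to eq. (3.7), with $R=Cu$ and with both orders of $\eta,\eta'$. For each fixed $u\ge2$ we obtain
$$\limsup_N\,\mathbb P\Big(\Big|\log\frac{\mathcal D_N(u)}{\mathcal D_N(1)}+\frac23u^{3/2}\Big|>C\sqrt u\Big)\le\frac Cu, \tag{3.10}$$
where $C$ does not depend on $u$.

A second difference eliminates $\omega_N$:
$$\sum_i\frac{u^2}{(\xi_i^{(N)}+2u)^2}\le-\sum_i\log\Big(1-\frac{u^2}{(\xi_i^{(N)}+2u)^2}\Big)=\log\frac{\mathcal D_N(2u)^2}{\mathcal D_N(u)\mathcal D_N(3u)}.$$
By eq. (3.10), the right side is at most $Cu^{3/2}$ outside an event of probability $C/u+o(1)$. In that case at most $Cu^{3/2}$ of the points lie below $u$, and the others contribute at most $Cu^{-1/2}$ to $\sum_i(\xi_i^{(N)})^{-2}$. By eq. (3.6), no points escape to the origin. Together with the theorem of ref. [3], this shows that the sequence $(1/\xi_i^{(N)})_i$ converges in law to $(1/\xi_i)_i$ in the Hilbert space of square-summable sequences.

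Eq. (3.10) now shows that $\omega_N$ is tight. For fixed $u$, $\log\mathcal D_N(u)$ is a continuous function of $\omega_N$ and of this sequence. Every joint subsequential limit therefore inherits eq. (3.10), and so satisfies eq. (3.8). That condition expresses $\omega$ as a limit in probability of functions of $\xi$. Hence $\omega$ is unique, and the full sequence converges jointly.

If $\sum1/\xi_i$ were finite with positive probability, then $\log\mathcal D(u)/u$ would be bounded below on that event, contrary to eq. (3.8). This proves (a).

By Skorokhod's representation we may assume that the convergence is almost sure. Since $N\epsilon^2\to\infty$, eqs. (2.1) and (2.2) then hold almost surely, with $\beta_i=1/\xi_i$ and $\gamma=0$. Apply Theorem 1 conditionally on the singular values. Its part (a) gives (b). Its part (b) gives (c), because $\min|z_i|=r\exp(-\epsilon\max\mathrm{Re}\,\zeta_i)$ and $\log(1/\epsilon)\sim\frac13\log N$. ∎

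The function (3.8) is the analogue for this process of the stochastic Airy function of ref. [17].

### 3.3 An example: the minimal potential

The minimal potential of order $1$ is $V(\lambda)=8\lambda^2-8\lambda$. It has $h=8/\pi$, so that $\kappa=8$, $r=1/2$ and $\epsilon=N^{-1/3}$.

Take $\alpha=0$. The variables $x_i=(2-4\lambda_i)/\sqrt g$ are then the eigenvalues of a Gaussian unitary ensemble with weight $e^{-Nx^2/2}$, conditioned to lie below $2/\sqrt g$. The event $\xi_1^{(N)}>t$ says that they all lie below $2-(y+t+o(1))N^{-2/3}$. Without conditioning, $N^{2/3}(\max x_i-2)$ has the limit law $F_2$ [13]. Thus $\mathbb P(\xi_1>t)=F_2(-y-t)/F_2(-y)$, and Theorem 2 gives
$$\lim_{N\to\infty}\mathbb P\Big(\tfrac12-\min_i|z_i|\le\frac{x\log N}{12N^{1/3}}\Big)=\frac{F_2(-y-1/x)}{F_2(-y)},\qquad x>0. \tag{3.11}$$
Eq. (1.1) is the case $y=0$.

### 3.4 Recovering the Dirac spectrum

Eq. (3.9) recovers the lowest Dirac eigenvalue from the complex eigenvalues. In the limit all the others can be recovered too.

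**Theorem 3:** *In the limit of Theorem 2, the configuration $\{\zeta_i\}$ almost surely determines the entire sequence $\xi_1,\xi_2,\dots$.*

**Proof:** Condition on $\xi$. The density $K(\zeta,\zeta)$ is a continuous function $\varrho(t)$ of $t=2\,\mathrm{Re}\,\zeta$ alone. For an interval $I$, count the points with $t\in I$ and $0<\mathrm{Im}\,\zeta<n^2$. This number has mean $\frac12n^2\int_I\varrho$, and its variance is at most its mean because $K$ is hermitian. By the Borel–Cantelli lemma, applied to all rational intervals, the configuration almost surely determines $\varrho$.

Write $T=e_1/\xi_1+T'$. Since $\xi_2>\xi_1$, we have $\mathbb E\,e^{\theta T'}<\infty$ for some $\theta>\xi_1$. Hence
$$f(t)=\xi_1e^{-\xi_1t}\,\mathbb E[e^{\xi_1T'};\,T'<t]=a\,e^{-\xi_1t}\big(1+O(e^{-(\theta-\xi_1)t})\big)$$
with $a>0$. Watson's lemma, applied to eq. (2.4), now gives the asymptotic expansion
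$$\varrho(t)\sim\frac a\pi\,e^{-\xi_1t}\sum_{n\ge0}\frac{\mathcal D^{(n)}(0)}{t^{n+1}}=\frac{a\,e^{-\xi_1t}}{\pi t}\Big(1+\frac\omega t+\frac{\omega^2-\sum_i\xi_i^{-2}}{t^2}+\dots\Big) \tag{3.12}$$
as $t\to\infty$. So $\varrho$ determines $\xi_1$, then $a$, and then every Taylor coefficient of $\mathcal D$. The zeros of $\mathcal D$ are the $-\xi_i$. ∎

In particular, the density profile remains random after averaging along the edge, and the limiting process is not ergodic under translations along it. The coefficients in eq. (3.12) are built from sums of inverse powers of Dirac eigenvalues, whose averages are the subject of the Leutwyler–Smilga sum rules [18]. The first of these sums diverges at multicriticality, and $\omega$ is its renormalized value.

### 3.5 The case $m\ge2$

**Theorem 4:** *Let $V$ be multicritical of order $m\ge2$, let $\alpha\ge0$, and assume eq. (3.4). Put $\epsilon^2=(s_2/s_1^2-1)/N$. Then the points $\zeta_i$ of eq. (3.5) converge in law to the determinantal process with the Ginibre edge kernel*
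$$K(\zeta,\zeta')=\frac1{2\pi}\,e^{(\zeta+\bar\zeta')^2/2-(\mathrm{Re}\,\zeta)^2-(\mathrm{Re}\,\zeta')^2}\,\mathrm{erfc}\Big(\frac{\zeta+\bar\zeta'}{\sqrt2}\Big). \tag{3.13}$$

**Proof:** By eq. (3.6), $1/\lambda_1=O_P(N^{2/5})$. Put $\hat s_k=N^{-1}\sum_i\lambda_i^{-k}$, and let $\eta$ be $N^{-0.47}$ or $2N^{-0.47}$. Then $|\tau|\sqrt\eta=O(1)$, and eq. (3.7) with $R=N$ gives
$$\sum_i\log\frac{\lambda_i+2\eta}{\lambda_i+\eta}=N\int\log\frac{\lambda+2\eta}{\lambda+\eta}\,d\mu+O_P(\log N).$$
With $x=\eta/\lambda$, the logarithm equals $x-\frac32x^2+O(\min(x^2,x^3))$. The density of $\mu$ is $O(\lambda^{3/2})$. Dividing by $N\eta$, we obtain
$$(\hat s_1-s_1)-\tfrac32\eta(\hat s_2-s_2)=O_P\Big(\frac{\eta^2\hat s_2}{\lambda_1}+\eta^{3/2}+\frac{\log N}{N\eta}\Big)=O_P(N^{-0.54}\hat s_2+N^{-0.52}).$$

Subtracting the equations for the two values of $\eta$ gives $\hat s_2=s_2+O_P(N^{-0.05})$. Substituting back gives $\hat s_1=s_1+O_P(N^{-0.52})$. Thus eq. (2.1) holds in probability, with $\omega=0$, $\beta_i=0$ and $\gamma=1$. Apply Theorem 1 along almost surely convergent subsequences. For $\mathcal D(u)=e^{-u^2/2}$, eq. (2.4) reduces to eq. (3.13). ∎

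## 4 Conclusions

Among the multicritical points of ref. [1], only the first is visible in the local statistics of the complex eigenvalues at the inner edge. There it is visible in full. The Painlevé II process acts as a random environment for the eigenvalues, it can be read off from their density profile, and its lowest point fixes the radius of the hole. This gives a microscopic description of the disk–annulus transition within the window (3.4).

Theorems 2 and 4 assert convergence in law. We have not proved that the correlation functions also converge after averaging over the singular values, which would require uniform integrability. Nor have we given a rate in eq. (3.9), where we expect only logarithmic convergence. It would be interesting to follow the transition beyond the window, to the couplings at which the first eigenvalues appear deep inside the hole.

## Appendix A. Eigenvalues and pivots

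The following lemma is a rearrangement of the formulas of refs. [10, 14].

**Lemma:** *Let $X$ be as in section 2, with eigenvalues $x_i$ and pivots $p_j$. For continuous $\phi$ and every permutation $\pi$,*
$$\mathbb E\,\phi(p_{\pi(1)},\dots,p_{\pi(N)})=\mathbb E\Big[\phi(p)\prod_jp_j^{\,j-\pi(j)}\Big]. \tag{A.1}$$
*With sums over distinct indices and $w_a=\sqrt{p_{j_a}}\,e^{i\theta_a}$,*
$$\mathbb E\sum_{i_1,\dots,i_k}\phi(x_{i_1},\dots,x_{i_k})=\sum_{j_1,\dots,j_k}\mathbb E\int_{[-\pi,\pi]^k}\frac{d^k\theta}{(2\pi)^k}\,\phi(w)\,\frac{|\det[w_a^{-j_c}]|^2}{\mathrm{per}[|w_a|^{-2j_c}]}. \tag{A.2}$$

**Proof:** Both sides of each identity are continuous in $b$. It therefore suffices to treat a matrix with a continuous density $\Psi$ that depends only on the singular values and has compact support in $GL(N,\mathbb C)$.

Put $I(x)=\int\Psi(\mathrm{diag}(x)+n)\,dn$, where $n$ runs over strictly upper triangular matrices. Multiplication by diagonal unitary matrices shows that $I$ depends only on the $|x_j|^2$.

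The function $I$ is also symmetric. Indeed, exchanging the diagonal entries of a triangular $2\times2$ block does not change its singular values. The exchange of two adjacent $x_j$ is therefore achieved by unitary transformations of two rows and of two columns. These depend only on the block, and they preserve Lebesgue measure on the other entries.

We now use the Jacobians of the Schur and QR decompositions [19]. Writing $x_j=\sqrt{p_j}\,e^{i\theta_j}$, the eigenvalues have the law
$$c\,\big|\det[x_a^{N-j}]\big|^2\,I(p)\prod_jdp_j\,\frac{d\theta_j}{2\pi}.$$
The pivots have the density $c'\,I(p)\prod_jp_j^{N-j}$. Together with the symmetry of $I$, this proves eq. (A.1).

Expand the Vandermonde determinant along its first $k$ rows and integrate over $\theta_{k+1},\dots,\theta_N$. Cross terms between different column sets $J$ vanish, and we are left with
$$\sum_{|J|=k}\big|\det[x_a^{N-j}]_{a\le k,\,j\in J}\big|^2\;\mathrm{per}[p_a^{N-j}]_{a>k,\,j\notin J}=\sum_{\pi\in S_N}\frac{\big|\det[x_a^{-\pi(c)}]_{a,c\le k}\big|^2}{\mathrm{per}[p_a^{-\pi(c)}]_{a,c\le k}}\prod_{a=1}^Np_a^{N-\pi(a)}.$$
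The case $k=0$ shows that $c'=N!\,c$. Hence $c\,I(p)\prod_ap_a^{N-\pi(a)}$ is $1/N!$ times the density of the permuted pivots $(p_{\pi(a)})_a$. Each $k$-tuple of indices arises from $(N-k)!$ permutations, and the left side of eq. (A.2) has $N!/(N-k)!$ terms. This proves eq. (A.2). ∎

Eqs. (2.5) and (2.6) are these identities in logarithmic variables. Taking $k=N$, with $\phi$ a symmetric function of the moduli, shows that the collections $\{|x_i|^2\}$ and $\{p_j\}$ have the same law.

## Appendix B. Bounds on the fermion determinant

**Lemma:** *If $V$ is multicritical of order $m\ge1$, $\alpha\ge0$ and eq. (3.4) holds, then eqs. (3.6) and (3.7) hold for large $N$.*

**Proof:** Let $G(z)=\int\log(z-\lambda)\,d\mu_N(\lambda)$ and $\Omega=\mathrm{Re}\,G$, and let $d(z)$ be the distance from $z$ to $[0,1]$. After adding a constant to $V$ we have
$$\frac Ng\,\mathrm{Re}\,V=2\Omega+\frac Ng\,\varphi-2\tau\Lambda .$$
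Here $\varphi$ is the effective potential of $\mu$, and $\Lambda$ is the Green function of the complement of $[0,1]$ with pole at infinity. Both vanish on $[0,1]$, and $0\le\Lambda\le C\sqrt{d(z)}$.

Eq. (3.3) and the strict variational inequality give $\varphi=O(|z|^{m+1/2})$ near the origin and $\varphi(\lambda)\ge c(\lambda-1)^{3/2}$ for $\lambda>1$. Since $N\ell^{m+1/2}=1$ and $|\tau|\le C\ell^{-1/2}\le CN^{1/3}$, it follows that
$$w=\lambda^\alpha e^{-2\Omega}\ \text{on }[0,1],\qquad w\le C\lambda^\alpha e^{-2\Omega}\ \text{on }[1,\infty),\qquad\Big|\frac Ng\,\mathrm{Re}\,V-2\Omega\Big|\le C\ \text{for }|z|\le\ell. \tag{B.1}$$

*Step 1: a pointwise bound.* The function $\chi(z)=(1+\sqrt{1-1/z})^{-1}$ is analytic off $[0,1]$ and has positive real part. It satisfies $|\chi|^2=\lambda$ on both sides of the cut, and $c|z|\le|\chi|^2\le C|z|$ for $|z|\le1$.

For a polynomial $p$ of degree at most $N$ and for $k\in\{0,1\}$, the function
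$$F=p\,e^{-G}\,\chi^{\alpha+2}z^{-1}(\chi+\sqrt{\eta'})^{-2k}$$
is bounded and analytic off $[0,1]$, and vanishes at infinity. On the cut, $|F|^2\le|p|^2w/(\lambda+\eta')^{2k}$. Represent $F$ as the Cauchy integral of its jump. The Cauchy–Schwarz inequality and $\int_0^1|z-\lambda|^{-2}d\lambda\le\pi/d(z)$ then give
$$|p(z)|^2e^{-2\Omega(z)}\le C\,\frac{(|z|+\eta')^{2k}}{|z|^\alpha\,d(z)}\int_0^\infty\frac{|p|^2\,w\,d\lambda}{(\lambda+\eta')^{2k}},\qquad|z|\le1. \tag{B.2}$$

Take $k=0$ and $\int|p|^2w=1$. By eqs. (B.1) and (B.2), the entire function $p\,e^{-NV/2g}$ is bounded by $C\ell^{-\alpha/2}|\mathrm{Im}\,z|^{-1/2}$ on the circle $|z|=\ell$. By Cauchy's formula it is bounded by $C\ell^{-(\alpha+1)/2}$ for $|z|\le\ell/2$.

The mean density of the $\lambda_i$ is the supremum of $|p|^2w$ over such $p$ of degree less than $N$. It is therefore at most $C\lambda^\alpha\ell^{-\alpha-1}$ on $[0,\ell/2]$. Integration gives eq. (3.6).

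*Step 2: a trial polynomial.* We discretize $\mu_N$, as is customary in weighted approximation [20]. Its density can be negative only within $C\ell$ of the endpoints, so its negative part has bounded mass. Let $a_j$ be the first point at which $\mu_N[0,a_j]=j$, for $j=1,\dots,N$. The counting function of the $a_j$ then differs from $\mu_N[0,\lambda]$ by at most $C$. Moreover $a_j\le C_j\ell$ for each fixed $j$.

Put $H(z)=\sum_j\log|z-a_j|-\Omega(z)$. Integration by parts gives $|\nabla H|\le C/d(z)$. Join $z$ to $-\ell$ by two vertical segments and a horizontal one at distance $|z|+\ell$ from the real axis. This yields
$$|H(z)-H(-\ell)|\le C+C\log\frac{|z|+\ell}{\min(d(z),\ell)}. \tag{B.3}$$
For a fixed integer $n$, to be chosen below, define
$$q(z)=e^{-H(-\ell)}\,\ell^{\,n}\prod_{j>n}(z-a_j).$$

For $\lambda>0$, the value $\log|q(\lambda)|$ is at most the mean of $\log|q|$ over the circle with center $\lambda$ and radius $\rho=\ell(1+\lambda/\ell)^{-m}$. We write
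$$\log|q|=\Omega+(H-H(-\ell))-\sum_{j\le n}\log(|z-a_j|/\ell)$$
and estimate the three means in turn.

- The mean of $\Omega$ exceeds $\Omega(\lambda)$ by $\int\log^+(\rho/|\lambda-x|)\,d\mu_N(x)\le CN\rho(\lambda+\ell)^{m-1/2}+C|\tau|\sqrt\rho\le C$.
- By eq. (B.3), the mean of $H-H(-\ell)$ is at most $C+C_0\log(1+\lambda/\ell)$, where $C_0$ does not depend on $n$.
- For $j\le n$, the mean of $\log|z-a_j|$ is $\log\max(\rho,|\lambda-a_j|)\ge\log(\lambda+\ell)-C$.

Thus $|q(\lambda)|e^{-\Omega(\lambda)}\le C(1+\lambda/\ell)^{C_0-n}$. Choose $n\ge C_0+\alpha+1$. Eqs. (B.1) and (B.3) now give
$$\int_0^\infty q^2w\,d\lambda\le C\ell^{\alpha+1},\qquad|q(-\eta')|\ge cR^{-C}e^{\Omega(-\eta')}. \tag{B.4}$$

*Step 3: the ratio of determinants.* Let
$$P(z)=\mathbb E\prod_i\frac{\lambda_i-z}{\lambda_i+\eta'} .$$
Then $P(-\eta')=1$. By Heine's formula, $P$ is orthogonal to all polynomials of degree less than $N$ with respect to the weight $w/(\lambda+\eta')$. Hence $P$ minimizes $\int|Q|^2w\,(\lambda+\eta')^{-2}d\lambda$ among polynomials $Q$ of degree at most $N$ with $Q(-\eta')=1$.

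Comparing with $Q=q/q(-\eta')$ and using eq. (B.4), we find
$$\int_0^\infty\frac{P^2w\,d\lambda}{(\lambda+\eta')^2}\le CR^C\ell^{\alpha-1}e^{-2\Omega(-\eta')}.$$
Insert this into eq. (B.2) with $k=1$ and $z=-\eta$. The powers of $\ell$ cancel, leaving $P(-\eta)\le CR^Ce^{\Omega(-\eta)-\Omega(-\eta')}$. This is eq. (3.7). ∎
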